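# Optimal Portfolios with Dominant Firms: Minimax Rates without Degree Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Factor Graphical Lasso (FGL) of Lee and Seregina (2020) estimates portfolio weights when returns have latent factors and the idiosyncratic precision matrix has $s$ nonzero off-diagonal entries. With $p$ assets and $T$ periods, its guarantee requires $s=o(\sqrt{T/\log p})$. We enlarge this range by a factor of $p$ and place no restriction on the number of links of any one firm. For $p\ge T$ and boundedly many factors, FGL with an eigenvalue cap estimates the weights in $\ell_1$ at the rate $T^{-1/2}+(s/p)\sqrt{\log p/T}$. Out-of-sample risk has a different rate. For independent sub-Gaussian returns, a screened version of FGL has relative excess variance of order $T^{-1}+(s/p)\min\{1,\sqrt{p\log p}/T\}$. When $p\ge T^{1+\epsilon}$, we prove lower bounds that match both rates, logarithms included (the second for $s\ge2\sqrt{p\log p}$). This gives necessary and sufficient conditions for consistency.

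## 1 Introduction

Markowitz portfolios depend on the precision matrix of returns, which has to be regularized when assets outnumber observations. One line of work assumes that every row of this matrix is sparse (Cai et al., 2020; Callot et al., 2021). Another removes common factors and assumes row sparsity of the remaining covariance matrix (Fan et al., 2013; Ding et al., 2021). The two are combined in the conditional graphical model, where the idiosyncratic precision matrix is sparse. For this model, Fan et al. (2018, Theorem 2.2) obtain the spectral rate $d(\sqrt{\log p/T}+p^{-1/2})$, where $d$ is the largest degree in the idiosyncratic network. Caner et al. (2023) treat observed factors by nodewise regression.

Lee and Seregina (2020), henceforth LS, develop portfolio theory for this model with $K$ latent factors. Their Theorem 4 bounds the $\ell_1$ error of the minimum-variance weights by

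$$O_P(\varrho_T\,d^2K^3s),\qquad \varrho_T\gg K^2\sqrt{\log p/T}+K^3/\sqrt p. \tag{1.1}$$

This vanishes only if $s=o(\min\{\sqrt{T/\log p},\sqrt p\})$, so almost every asset must be isolated in the network. Yet LS motivate sparsity by dominant firms whose shocks reach many followers (Gabaix, 2011). A single firm with $\sqrt T$ followers makes (1.1) uninformative, and it does the same to the bounds based on $d$.

These analyses pass through an operator norm of the estimation error, as does the recent risk analysis of Chang et al. (2026). Operator norms are sensitive to the worst row. Direct estimators of the weights avoid them but assume that the weights themselves are sparse (Chen et al., 2016; Fan et al., 2019). We allow dense weights and restrict only the total number of edges.

We make three contributions. First, we replace (1.1) by a bound that depends on the average degree $s/p$. It holds under the mixing and tail conditions of LS and covers their three portfolios and their risk exposures. Second, we construct a portfolio with small *out-of-sample* variance. It locates the assets whose rows were estimated poorly and re-optimizes their positions. Third, we prove matching lower bounds. For bounded $K$ and $p\ge T^{1+\epsilon}$, the results are as follows.

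| Loss | Minimax rate | Consistency is possible if and only if |
|---|---|---|
| $\ell_1$ error of the weights | $\dfrac1{\sqrt T}+\dfrac sp\sqrt{\dfrac{\log p}T}$ | $s=o\big(p\sqrt{T/\log p}\big)$ |
| Relative excess variance (rate for $s\ge2\sqrt{p\log p}$) | $\dfrac1T+\dfrac sp\min\Big\{1,\dfrac{\sqrt{p\log p}}T\Big\}$ | $s=o\big(\max\{p,\ T\sqrt{p/\log p}\}\big)$ |

Between the two thresholds, the optimal weights and the minimum variance can both be estimated, but no feasible portfolio attains that variance uniformly over the model.

Several of our tools come from earlier work. The basic inequality for the Graphical Lasso is that of Rothman et al. (2008) and Janková and van de Geer (2018), and an eigenvalue constraint is used by Loh and Wainwright (2017). Our screening statistic adapts the quadratic statistics of Ingster et al. (2010) and Nickl and van de Geer (2013), with factor proxies as in Fan and Liao (2022). Brownlees and Mesters (2021) detect dominant units from column norms of a precision matrix. Our refitting penalty is a recentered form of the gross-exposure constraint of Fan et al. (2012). The lower bounds use sparse mixtures in the manner of Cai et al. (2016) and Cai and Guo (2017). The critical sparsity $\sqrt{p\log p}$ appears in Collier et al. (2018) for a single linear functional of a Gaussian mean.

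Section 2 defines the portfolios and Section 3 the estimators. Section 4 states the results, Section 5 concludes, and the Appendix contains the proofs.

### Notation

For a matrix $U$, we write $\|U\|_2$, $\|U\|_1$, $\|U\|_F$ and $\|U\|_{\max}$ for the spectral, $\ell_1$ operator, Frobenius and entrywise maximum norms. We set $|U|_1=\sum_{i,j}|U_{ij}|$ and, if $U\succeq0$, $\|z\|_U^2=z'Uz$. The vector of ones is $\iota$ and the coordinate vectors are $e_i$. Limits are taken as $p,T\to\infty$. The positive constants $c,C$ may change from line to line. They, and all $O_P$ statements, are uniform over models that share the constants in the assumptions. Throughout,

$$\delta=\sqrt{\frac{\log p}{T}},\qquad \tau=\frac{\sqrt{p\log p}}{T}=\delta\sqrt{\frac pT}.$$

## 2 Optimal Portfolio Allocation

Let the excess returns $r_t\in\mathbb R^p$ have mean $m$, covariance $\Sigma$ and precision $\Theta=\Sigma^{-1}$. Put $X=(\iota,m)$ and $G=p^{-1}X'\Theta X$. Fix a target return $\mu$ and a target risk $\sigma$. The global minimum-variance, weight-constrained and risk-constrained portfolios are

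$$w_{GMV}=\frac{\Theta\iota}{pG_{11}},\qquad w_{MWC}=\frac1p\Theta XG^{-1}\binom1\mu,\qquad w_{MRC}=\frac{\sigma\,\Theta m}{\sqrt{pG_{22}}}. \tag{2.1}$$

The variances of the first two and the Sharpe ratio of the third are

$$\Phi_{GMV}=\frac1{pG_{11}},\qquad \Phi_{MWC}=\frac1p(1,\mu)G^{-1}\binom1\mu,\qquad SR=\sqrt{pG_{22}}. \tag{2.2}$$

An investor who holds $w$ with $\iota'w=1$ bears the relative excess variance

$$\mathcal E(w)=\frac{w'\Sigma w}{\Phi_{GMV}}-1=\frac{\|w-w_{GMV}\|_\Sigma^2}{\Phi_{GMV}}. \tag{2.3}$$

## 3 Factor Graphical Lasso with Dominant Firms

Returns follow the factor model

$$r_t=m+Bf_t+\varepsilon_t,\qquad \Sigma=BB'+\Sigma_\varepsilon,$$

where $f_t\in\mathbb R^K$ is unobserved and $B$ has rows $b_i'$. Let $\Theta_\varepsilon=\Sigma_\varepsilon^{-1}$. Let $d_i$ count the nonzero off-diagonal entries in its $i$th row, and let $s=\sum_id_i$.

The portfolios (2.1) involve $\Theta$ only through $v=\Theta x$ for $x\in\{\iota,m\}$. By the Woodbury identity,

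$$v=\Theta_\varepsilon y,\qquad y=x-B\pi,\qquad \pi=(I+B'\Theta_\varepsilon B)^{-1}B'\Theta_\varepsilon x. \tag{3.1}$$

**Procedure 1 (Capped FGL).**

1. Compute the sample mean $\hat m$ and the sample covariance $\hat\Sigma$. Let the columns of $\hat B$ be the $K$ leading unit eigenvectors of $\hat\Sigma$, multiplied by the square roots of their eigenvalues. Put $\hat\Sigma_\varepsilon=\hat\Sigma-\hat B\hat B'$, $\hat D^2=\operatorname{diag}(\hat\Sigma_\varepsilon)$ and $\hat R=\hat D^{-1}\hat\Sigma_\varepsilon\hat D^{-1}$.
2. For a penalty $\lambda$ and a cap $\kappa$, solve
$$\hat\Gamma=\arg\min_{0\prec U\preceq\kappa I}\ \operatorname{tr}(\hat RU)-\log\det U+\lambda\sum_{i\ne j}|U_{ij}|. \tag{3.2}$$
3. Put $\hat\Theta_\varepsilon=\hat D^{-1}\hat\Gamma\hat D^{-1}$ and $\hat\Theta=(\hat B\hat B'+\hat\Theta_\varepsilon^{-1})^{-1}$. Substitute the estimates in (2.1), (2.2) and (3.1), and mark the results with hats. Here $\hat x$ is $\iota$ or $\hat m$.

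With $\kappa=\infty$ this is the estimator of LS.

A small $\ell_1$ error does not ensure a small excess variance, because the error may be concentrated in a few large positions. The next procedure corrects those positions. It takes a position limit $L\in[1,\infty]$, where $L=\infty$ means no limit, and it does not require knowledge of $s$.

**Procedure 2 (Screened FGL).** Split the sample into four blocks of length $\lfloor T/4\rfloor$.

1. *Pilot.* Run Procedure 1 on block 1. Obtain $\bar\Gamma$ from $\hat\Gamma$ by setting to zero the off-diagonal entries of absolute value at most $\lambda$. Let $\bar\Theta_\varepsilon=\hat D^{-1}\bar\Gamma\hat D^{-1}$, with columns $\bar\theta_i$. Let $\tilde v$ be $\bar\Theta_\varepsilon\hat y$ with each coordinate clipped to $[-L,L]$.
2. *Screening.* On block $j\in\{2,3\}$, regress $r_t$ on a constant and $\hat B'r_t$, and let $S_j$ be the sample covariance of the residuals. Compute
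$$Q_i=(S_2\bar\theta_i-e_i)'(S_3\bar\theta_i-e_i).$$
If $\tau<\min\{1,L\delta\}$, put $\mathcal H=\{i:Q_i>A_1\tau\}$. Otherwise put $\mathcal H=\emptyset$. Let $\mathcal V$ be the span of the columns of $\hat B$ and of $\{e_i:i\in\mathcal H\}$.
3. *Refitting.* Compute $\hat\Sigma_4$ and $\hat x_4$ on block 4. Over $a\in\mathcal V$ and $u\in\mathbb R^p$, minimize
$$\tfrac12z'\hat\Sigma_4z-\hat x_4'z+A_2\delta\sqrt p\,\|u\|_1,\qquad z=\tilde v+a+u. \tag{3.3}$$
Let $\check v$ be a minimizing $z$, or $\tilde v$ if there is none. For $x=\iota$, put $\check w=\check v/\iota'\check v$.

All optimization problems in both procedures are convex.

## 4 Asymptotic Properties

### 4.1 Assumptions

Let $M\ge1$ and $\gamma_1,\gamma_2>0$ be constants.

**(A.1)** The vectors $f_t$ and $\varepsilon_t$ are centered and uncorrelated, and $\operatorname{cov}(f_t)=I_K$. The eigenvalues of $\Sigma_\varepsilon$ and of $B'B/p$ lie in $[1/M,M]$. Also $\|B\|_{\max}\le M$ and $\|m\|_\infty\le M$.

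**(A.2)** Every coordinate $Y$ of $(f_t,\varepsilon_t)$ satisfies $P(|Y|>u)\le\exp\{1-(u/M)^{\gamma_1}\}$ for all $u>0$.

**(A.3)** The process $(f_t,\varepsilon_t)$ is strictly stationary with strong mixing coefficients $\alpha(t)\le\exp(-t^{\gamma_2}/M)$. Moreover $\log p=o(T^{\gamma/2})$, where $\gamma^{-1}=1+2\gamma_1^{-1}+\gamma_2^{-1}$.

**(B.1)** For statements about GMV, $G_{11}\ge1/M$. For MRC, $G_{22}\ge1/M$. For MWC, $G\succeq I/M$.

With the factors normalized as above, (A.1)–(A.3) follow from the assumptions of LS. We drop their bound on $\|\Sigma_\varepsilon\|_1$, which limits the total influence of any one firm.

Condition (B.1) keeps the denominators in (2.1) away from zero. LS use such bounds in their proofs (see their Lemma 11) without listing them as assumptions. They have to be assumed: if $B=\iota$, then $G_{11}<1/p$.

We treat $K$ as known. Any $\hat K$ with $P(\hat K=K)\to1$ may be used instead.

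### 4.2 Convergence in Estimation of Loadings and Residual Covariances

Put $\chi=\|\Sigma_\varepsilon\|_1/p$ and

$$\omega=\delta+\chi,\qquad \zeta=T^{-1/2}+\chi.$$

We always have $\chi\le M/\sqrt p$, and $\chi=O(1/p)$ under the assumptions of LS.

Given an event $\mathcal G$, call a family of random variables *controlled* if each member $Y$ satisfies $|Y|\le C\omega$ on $\mathcal G$ and $E[Y^21_{\mathcal G}]\le C\zeta^2$. The second bound will remove $\log p$ from averages over assets.

**Theorem 1.** *Assume (A.1)–(A.3) and $K\omega\to0$. There are an event $\mathcal G$ with $P(\mathcal G)\to1$ and a random orthogonal matrix $O$ such that the following families are controlled:*

$$K^{-3/2}\|\hat b_i-O'b_i\|_2,\qquad K^{-1}(\hat\Sigma_\varepsilon-\Sigma_\varepsilon)_{ij},\qquad K^{-1}(\hat m_i-m_i).$$

For fixed $K$ and weak cross-sectional dependence, the rate $T^{-1/2}+p^{-1}$ for a single loading is classical (Bai, 2003).

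### 4.3 Convergence in Estimation of Precision Matrix and Portfolio Weights

Let $R$ be the correlation matrix of $\varepsilon_t$ and let $\Gamma=R^{-1}$.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $\kappa\ge2M^2$ and let $C_0K\omega\le\lambda\le1$ for a sufficiently large constant $C_0$. Then on $\mathcal G$, for every value of $s$,*

$$\|\hat\Gamma-\Gamma\|_F^2\le C\lambda^2s,\qquad |\hat\Gamma-\Gamma|_1\le C\lambda s.$$

Janková and van de Geer (2018, Theorem 2) give bounds of this form for the uncapped estimator when $\lambda s$ is small. We need them for $\lambda s$ almost as large as $p$.

**Theorem 3.** *Under the assumptions of Theorem 2 and (B.1), suppose that*

$$\psi:=K^{3/2}\zeta+K\lambda\,\frac sp\to0.$$

*Then Procedure 1 satisfies*

$$\|\hat w_{GMV}-w_{GMV}\|_1=O_P(\psi),\qquad \|\hat w_{MWC}-w_{MWC}\|_1=O_P(\psi),\qquad \frac{\|\hat w_{MRC}-w_{MRC}\|_1}{\|w_{MRC}\|_1}=O_P(\psi).$$

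*If $K$ is bounded, $p\ge T$ and $\lambda\asymp\delta$, then $\psi\asymp T^{-1/2}+(s/p)\sqrt{\log p/T}$.*

Compared with (1.1), the maximum degree has disappeared, $s$ has become $s/p$, and the power of $K$ is lower. For example, let $K$ be bounded, $p\ge T$ and $s\le p/\sqrt{\log p}$. Then the weights are $\sqrt T$-consistent, even if all the edges meet at one firm. We state the MRC error in relative terms because $\|w_{MRC}\|_1\asymp\sqrt p$ under (B.1).

The theorem also applies to the unmodified FGL. If $\lambda^2s\to0$, Theorem 2 gives $\|\hat\Gamma\|_2\le M^2+o(1)<\kappa$, so the cap is inactive. In the setting of LS, $\lambda s\to0$ and $\chi=O(1/p)$. Their own estimator therefore converges at the rate $T^{-1/2}+p^{-1}$ when $K$ is bounded.

### 4.4 Implications for Portfolio Risk Exposure

We first consider the estimates of (2.2).

**Theorem 4.** *Under the assumptions of Theorem 3, each of the ratios $\hat\Phi_{GMV}/\Phi_{GMV}$, $\hat\Phi_{MWC}/\Phi_{MWC}$ and $\widehat{SR}/SR$ equals $1+O_P(\psi)$.*

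Theorem 5 of LS has the rate $\varrho_TdsK^{3/2}$ for the first two ratios, and its square root for MRC.

For out-of-sample risk we add one condition.

**(C.1)** The vectors $(f_t,\varepsilon_t)$ are i.i.d., $K$ is bounded and $p\ge T$. For every $z$, the sub-Gaussian norm of $z'(r_t-m)$ is at most $M\|z\|_\Sigma$.

**Theorem 5.** *Assume (A.1)–(A.3), (B.1) and (C.1). Run Procedure 2 with fixed $\kappa\ge2M^2$ and $\lambda=A_0\delta$, where $A_0,A_1,A_2$ are sufficiently large constants. Let $t_L=p^{-1}\sum_i(|v_i|-L)_+^2$, and suppose that*

$$\rho:=\frac1T+\frac sp\min\{1,\ L\delta,\ \tau\}+t_L\to0.$$

*Then $\|\check v-v\|_\Sigma^2=O_P(p\rho)$. For $x=\iota$, this gives $\mathcal E(\check w)=O_P(\rho)$. For $x=m$, the out-of-sample Sharpe ratio $m'\check v/\|\check v\|_\Sigma$ equals $SR\,(1-O_P(\rho))$.*

The term $t_L$ is zero when $L\ge\|v\|_\infty$, and in particular when $L=\infty$.

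The level $\tau$ balances two costs. An asset that is not flagged has squared row error of order at most $\tau$, apart from a remainder handled by the penalty in (3.3). Such assets contribute $\tau s/p$ in total. By Theorem 2, at most $C\delta^2s/\tau$ assets are flagged. Refitting each costs $1/T$, which again gives $\tau s/p$.

### 4.5 Optimality of the Rates

Let $\mathcal P(s)$ be the class of i.i.d. Gaussian one-factor models that satisfy (A.1) with $M=3$, have $G_{11}\ge1/2$, and have at most $s$ nonzero off-diagonal entries in $\Theta_\varepsilon$. Let $\mathcal P_0(s)$ be the subclass with $\|\Sigma_\varepsilon\|_1\le2$ and $\|\Theta\iota\|_\infty\le2$.

**Theorem 6.** *Fix $\epsilon>0$, and let $p\ge T^{1+\epsilon}$ and $\log p=o(T^{1/5})$. There is $c>0$ such that, for all large $T$ and every estimator $\hat w$, each statement below holds with probability at least $1/5$ under some model in the indicated class. In (b) and (c) we require $\iota'\hat w=1$.*

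*(a) In $\mathcal P_0(s)$: $\ \|\hat w-w_{GMV}\|_1\ge c\min\{1,\ T^{-1/2}+\delta s/p\}$.*

*(b) In $\mathcal P_0(s)$: $\ \mathcal E(\hat w)\ge c\min\{1,\ T^{-1}+\delta s/p\}$.*

*(c) In $\mathcal P(s)$, if $s\ge2\sqrt{p\log p}$: $\ \mathcal E(\hat w)\ge c\min\{1,\ T^{-1}+\min(1,\tau)\,s/p\}$.*

Whenever these rates tend to zero, they are attained: (a) by Theorem 3, (b) by Theorem 5 with $L=2$, and (c) by Theorem 5 with $L=\infty$.

The proof also shows that no estimator of $\Theta$ is uniformly consistent in $\|\cdot\|_1$ once $s\ge2\sqrt{T/\log p}$. The range of Theorem 3 therefore cannot be reached by improving the operator-norm bound on which (1.1) rests.

**Corollary 1.** *Under the conditions of Theorem 6, the following hold uniformly over $\mathcal P(s)$.*

*(a) The GMV weights can be estimated consistently in $\ell_1$ if and only if $s=o(p\sqrt{T/\log p})$.*

*(b) Some portfolio has $\mathcal E=o_P(1)$ if and only if $s=o(\max\{p,\ T\sqrt{p/\log p}\})$.*

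*(c) If the class is restricted by $\|\Sigma_\varepsilon\|_1\le c_2$ for a fixed $c_2\ge2$, as in LS, then some portfolio has $\mathcal E=o_P(1)$ if and only if the condition in (a) holds.*

## 5 Conclusion

Portfolio weights can be estimated well beyond the point at which the precision matrix stops being estimable in the $\ell_1$ operator norm. Their accuracy is determined by the average degree of the idiosyncratic network. Dominant firms do increase out-of-sample risk, and screening followed by refitting reduces this increase to its minimax order.

Some questions remain open. Theorem 5 uses independence over time. The tuning constants depend on the constants in the assumptions. The lower bounds concern the GMV portfolio, and we do not claim that the rate in Theorem 4 is optimal.

## Appendix: Proofs of the Theorems

All inequalities are asserted for sufficiently large $p$ and $T$.

### A.1 Lemma for Theorem 1

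**Lemma 1.** *There is an event $\mathcal G$ with $P(\mathcal G)\to1$ for which the sample means of the coordinates of $(f_t,\varepsilon_t)$, and the errors of their sample covariances, are controlled.*

*Proof.* We use the following consequence of Merlevède et al. (2011, Theorem 1). Let $Y_t$ be centered and stationary, with mixing coefficients as in (A.3) and $P(|Y_t|>u)\le\exp\{1-(u/C)^{\gamma_0}\}$. If $\gamma^{-1}=\gamma_0^{-1}+\gamma_2^{-1}>1$, then for $u>1$ and $T\ge4$,

$$P\Big(\Big|\sum_{t\le T}Y_t\Big|\ge u\Big)\le Te^{-cu^\gamma}+2e^{-cu^2/T}.$$

The coordinates and their centered pairwise products satisfy the tail condition with $\gamma_0^{-1}=1+2/\gamma_1$. There are at most $6p^2$ of them. Let $\mathcal G$ be the event that all their sample averages are at most $C\delta$ in absolute value. A union bound with $u=C\sqrt{T\log p}$ gives $P(\mathcal G)\to1$.

Davydov's inequality, $|\operatorname{cov}(Y_0,Y_t)|\le C\alpha(t)^{1/2}(EY_0^4)^{1/2}$, shows that each average has variance at most $C/T$. Centering a sample covariance subtracts a product of two sample means. On $\mathcal G$, this product is at most either factor in absolute value. ∎

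### A.2 Proof of Theorem 1

Controlled families remain controlled under sums of boundedly many terms, averages, root-mean-square averages, and multiplication by variables that are bounded on $\mathcal G$. We work on $\mathcal G$.

Let $S_f$, $S_{\varepsilon f}$ and $S_\varepsilon$ be the sample covariance blocks of $(f_t,\varepsilon_t)$. By Lemma 1, $K^{-1}\|S_f-I\|_F$ is controlled, so $\|S_f-I\|_2\le CK\omega\to0$. Define

$$\tilde B=BS_f^{1/2}+S_{\varepsilon f}S_f^{-1/2},\qquad \tilde S=S_\varepsilon-S_{\varepsilon f}S_f^{-1}S_{\varepsilon f}'\succeq0.$$

Then $\hat\Sigma=\tilde B\tilde B'+\tilde S$.

The Euclidean norms of the rows of $K^{-1/2}S_{\varepsilon f}$ are controlled. Since $K\omega\to0$, the families $K^{-3/2}\|\tilde b_i-b_i\|_2$ and $(\tilde S-\Sigma_\varepsilon)_{ij}$ are controlled too. Using $\|\Sigma_\varepsilon\|_2\le\|\Sigma_\varepsilon\|_1=p\chi$, we see that so are

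$$q_i=p^{-1}\sum_j|\tilde S_{ij}|\qquad\text{and}\qquad q_0=p^{-1}\|\tilde S\|_2\le\chi+p^{-1}\|\tilde S-\Sigma_\varepsilon\|_F.$$

Also $\|\tilde b_i\|_2\le C\sqrt K$ and $\|\tilde B-B\|_2\le C\sqrt p\,K\omega$. Hence the diagonal matrix $\Lambda$ of the $K$ leading eigenvalues of $\hat\Sigma$ satisfies $\Lambda\succeq cpI$.

The eigenvalue equation $\hat\Sigma\hat B=\hat B\Lambda$ gives

$$\hat B=\tilde BH+\tilde S\hat B\Lambda^{-1},\qquad H=\tilde B'\hat B\Lambda^{-1}.$$

Since $\hat B'\hat B=\Lambda$, we have $H'H=I-\Lambda^{-1}\hat B'\tilde S\hat B\Lambda^{-1}$. The orthogonal polar factor $O$ of $H$ therefore satisfies $\|H-O\|_2\le Cq_0$. Reading the display row by row,

$$\|\hat b_i-O'\tilde b_i\|_2\le C\sqrt K\,q_0+Cq_i\max_j\|\hat b_j\|_2.$$

Because $\max_iq_i\to0$, this first yields $\max_j\|\hat b_j\|_2\le C\sqrt K$. It then shows that $K^{-1/2}\|\hat b_i-O'\tilde b_i\|_2$ is controlled, which proves the first claim.

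The second claim follows from $(\hat\Sigma_\varepsilon-\tilde S)_{ij}=\tilde b_i'\tilde b_j-\hat b_i'\hat b_j$. The third follows from $\hat m_i-m_i=b_i'\bar f+\bar\varepsilon_i$, where the bars denote sample means. ∎

### A.3 Proof of Theorem 2

On $\mathcal G$, Theorem 1 gives $\|\hat R-R\|_{\max}\le\lambda/2$. The matrix $\Gamma$ has the same support as $\Theta_\varepsilon$, and $\|\Gamma\|_2\le M^2\le\kappa/2$.

Problem (3.2) has a unique solution and is strictly feasible. Its optimality conditions are

$$\hat\Gamma^{-1}=\tilde R+N,\qquad \tilde R=\hat R+\lambda Z,\qquad N\succeq0,\qquad N\hat\Gamma=\kappa N.$$

Here $Z_{ii}=0$ and, for $i\ne j$, $|Z_{ij}|\le1$ and $Z_{ij}\hat\Gamma_{ij}=|\hat\Gamma_{ij}|$.

Let $V=\hat\Gamma-\Gamma$. Then

$$\operatorname{tr}\{(R-\hat\Gamma^{-1})V\}=\operatorname{tr}(RV\hat\Gamma^{-1}V)\ge\kappa^{-2}\|V\|_F^2,\qquad \operatorname{tr}(NV)\ge\tfrac\kappa2\operatorname{tr}N.$$

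The two left-hand sides sum to $-\sum_{i\ne j}(\tilde R-R)_{ij}V_{ij}$. The product $(\tilde R-R)_{ij}V_{ij}$ is at least $\frac\lambda2|V_{ij}|$ when $\Gamma_{ij}=0$, and at least $-\frac{3\lambda}2|V_{ij}|$ otherwise. By the Cauchy–Schwarz inequality,

$$\kappa^{-2}\|V\|_F^2+\frac\kappa2\operatorname{tr}N+\frac\lambda2\sum_{i\ne j}|V_{ij}|\le2\lambda\sqrt s\,\|V\|_F.$$

Thus $\|V\|_F\le2\kappa^2\lambda\sqrt s$, and each term on the left is at most $4\kappa^2\lambda^2s$.

It remains to bound the diagonal of $V$. From $\tilde R\hat\Gamma+\kappa N=I=R\Gamma$ we get $\tilde RV=-(\tilde R-R)\Gamma-\kappa N$. Since $\tilde R_{ii}=R_{ii}=1$ and $|\tilde R_{ij}|\le2$, the $(i,i)$ entry gives

$$|V_{ii}|\le2\sum_{j\ne i}|V_{ji}|+\tfrac32\lambda M^2d_i+\kappa N_{ii}.$$

Summing over $i$ completes the proof. ∎

### A.4 Lemma for Theorems 3 and 4

Replacing $\hat B$ by $\hat BO'$ changes neither procedure, so we take $O=I$ from now on. Let $J$ be diagonal with $J_{ii}^2=\Sigma_{\varepsilon,ii}/\hat\Sigma_{\varepsilon,ii}$. By Theorem 2, on $\mathcal G$,

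$$\hat\Theta_\varepsilon=J\Theta_\varepsilon J+\Delta,\qquad \Delta=\hat D^{-1}(\hat\Gamma-\Gamma)\hat D^{-1},\qquad |\Delta|_1\le C\lambda s. \tag{1}$$

**Lemma 2.** *Under the assumptions of Theorem 3, $\|\hat y\|_\infty\le C\sqrt K$ with probability tending to one. Moreover, $\eta=J\Theta_\varepsilon J\hat y-v$ satisfies $\|\eta\|_2=O_P(\sqrt p\,\psi)$.*

*Proof.* By Theorem 1, the family $K^{-1}(J_{ii}-1)$ is controlled. The vector $v$ is nonrandom and $\|v\|_2\le C\sqrt p$. Markov's inequality and Theorem 1 give

$$\|J\hat B-B\|_F+\|J\hat x-x\|_2+\|(J-I)v\|_2=O_P(\sqrt p\,K^{3/2}\zeta). \tag{2}$$

The rows of $\hat B$ have norm at most $C\sqrt K$, and $\|\hat x\|_\infty\le C$. Hence $\|\hat B'\Delta\hat B\|_2+\|\hat B'\Delta\hat x\|_2\le CK|\Delta|_1$. Together with (1) and (2), this yields

$$\|\hat B'\hat\Theta_\varepsilon\hat B-B'\Theta_\varepsilon B\|_2+\|\hat B'\hat\Theta_\varepsilon\hat x-B'\Theta_\varepsilon x\|_2=O_P(p\psi).$$

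We have $B'\Theta_\varepsilon B\succeq pM^{-2}I$ and $\|\pi\|_2\le C$, so $\|\hat\pi-\pi\|_2=O_P(\psi)$. This proves the bound on $\hat y=\hat x-\hat B\hat\pi$. With (2), it also gives $\|J\hat y-y\|_2=O_P(\sqrt p\,\psi)$. Finally,

$$\eta=J\Theta_\varepsilon(J\hat y-y)+(J-I)v.\qquad∎$$

### A.5 Proof of Theorems 3 and 4

By (3.1) and (1), $\hat\Theta\hat x-\Theta x=\eta+\Delta\hat y$. Lemma 2 gives

$$\|\hat\Theta\hat x-\Theta x\|_1\le\sqrt p\,\|\eta\|_2+|\Delta|_1\|\hat y\|_\infty=O_P(p\psi). \tag{3}$$

Also $\|\Theta x\|_1\le\sqrt p\,\|\Theta x\|_2\le Cp$. For $x_1,x_2\in\{\iota,m\}$,

$$|\hat x_1'\hat\Theta\hat x_2-x_1'\Theta x_2|\le\|\hat x_1\|_\infty\|\hat\Theta\hat x_2-\Theta x_2\|_1+\|\hat x_1-x_1\|_2\|\Theta x_2\|_2=O_P(p\psi).$$

Thus $\|\hat G-G\|_2=O_P(\psi)$, while $\|G\|_2\le C$.

Under the relevant part of (B.1), the functions $1/G_{11}$, $G^{-1}$ and $G_{22}^{\pm1/2}$ are bounded and Lipschitz in a fixed neighborhood of $G$. Substitute these facts and (3) in (2.1). The $\ell_1$ errors are $O_P(\psi)$ for GMV and MWC, and $O_P(\sigma\sqrt p\,\psi)$ for MRC. Since $\|w_{MRC}\|_1\ge m'w_{MRC}/M\ge c\sigma\sqrt p$, Theorem 3 follows.

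The quantities $p\Phi_{GMV}$, $p\Phi_{MWC}$ and $SR/\sqrt p$ are bounded away from zero. The same Lipschitz bounds therefore prove Theorem 4. ∎

### A.6 Lemmas for Theorem 5

Under (C.1) we have $\omega\le C\delta$ and $\zeta\le CT^{-1/2}$. We also have $p^{-1}\le\delta^2$, $\delta\le\tau$ and $\delta^2=o(\tau)$. We use two standard facts.

**(F1)** For fixed $z_1,z_2$, consider the error of the sample covariance of $z_1'r_t$ and $z_2'r_t$ on a block, divided by $\|z_1\|_\Sigma\|z_2\|_\Sigma$. Its mean square is at most $C/T$. By Bernstein's inequality, it is at most $C\delta$ in absolute value with probability at least $1-Cp^{-2}$. The same holds for the error of the sample mean of $z_1'r_t/\|z_1\|_\Sigma$.

**(F2)** (Liaw et al., 2017.) Let $Y$ have $n$ independent isotropic rows with bounded sub-Gaussian norm. Let $\mathcal T$ be a subset of the unit sphere, with Gaussian width $\mathsf w(\mathcal T)=E\sup_{z\in\mathcal T}z'\mathsf g$ for $\mathsf g\sim N(0,I)$. Then with probability at least $1-2e^{-u^2}$,

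$$\sup_{z\in\mathcal T}\big|\|Yz\|_2-\sqrt n\big|\le C(\mathsf w(\mathcal T)+u).$$

In Lemmas 3–5 we condition on block 1 and assume that it lies in $\mathcal G$. Put $\bar\Delta=\bar\Theta_\varepsilon-J\Theta_\varepsilon J$, with columns $\bar\Delta_i$, and put $\ell_i=\sum_{j\ne i}|\bar\Delta_{ij}|$. Let $n_i$ count the indices $j\ne i$ at which $\bar\Gamma_{ij}$ or $\Gamma_{ij}$ is nonzero. Then $n_i\ge d_i$ and $\ell_i\le\sqrt{n_i}\,\|\bar\Delta_i\|_2$.

**Lemma 3.** *We have $\|\bar\theta_i\|_2+\|\bar\Delta_i\|_2\le C$ for all $i$, and*

$$\sum_in_i\le Cs,\qquad \|\bar\Delta\|_F^2\le C\delta^2s,\qquad \sum_i\ell_i\le C\delta s,\qquad \sum_i\ell_i^2\le Cs.$$

*Proof.* The columns of $\hat\Gamma$ have norm at most $\kappa$, and thresholding cannot increase these norms. This gives the first claim.

At most $|\hat\Gamma-\Gamma|_1/\lambda\le Cs$ entries outside the support of $\Gamma$ survive thresholding, which bounds $\sum_in_i$. Thresholding increases the error of an entry only on the off-diagonal support of $\Gamma$, and there by at most $\lambda$. Theorem 2 then gives the next two bounds. The last follows from $\ell_i^2\le Cn_i$. ∎

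Let

$$\Sigma_*=\Sigma-\Sigma\hat B(\hat B'\Sigma\hat B)^{-1}\hat B'\Sigma.$$

This is the covariance of the residual $\varepsilon_t^*$ from the population regression of $r_t$ on a constant and $\hat B'r_t$. Thus

$$z'\Sigma_*z=\min_\beta\|z-\hat B\beta\|_\Sigma^2. \tag{4}$$

Put $a_i=\Sigma_*\bar\theta_i-e_i$.

**Lemma 4.**

*(a) $\|\Sigma_*\|_2\le C$.*

*(b) There is $c_1>0$ such that $\|\Sigma_*z\|_2\ge c\|z\|_2$ whenever $z$ has at most $c_1p$ nonzero entries.*

*(c) $\|a_i-\Sigma_*\bar\Delta_i\|_2^2\le C(\delta^2+n_i/p)$.*

*Proof.* By Theorem 1, $\|\hat B-B\|_2\le C\delta\sqrt p$. Hence all singular values of $B'\hat B$ and $\hat B'\hat B$ are of order $p$.

(a) In (4), take $\beta=(B'\hat B)^{-1}B'z$. Then $B'(z-\hat B\beta)=0$ and $\|z-\hat B\beta\|_2\le C\|z\|_2$. So $z'\Sigma_*z\le C\|z\|_2^2$.

(b) Let $z$ have $k$ nonzero entries. The rows of $\hat B$ are bounded, so the Euclidean projection of $z$ on the span of $\hat B$ has squared norm at most $Cp^{-1}\|\hat B'z\|_2^2\le C(k/p)\|z\|_2^2$. By (4) and $\Sigma\succeq I/M$,

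$$z'\Sigma_*z\ge M^{-1}(1-Ck/p)\|z\|_2^2.$$

The Cauchy–Schwarz inequality gives the claim.

(c) We have $a_i-\Sigma_*\bar\Delta_i=\Sigma_*J\Theta_\varepsilon Je_i-e_i$. The claim follows from (a) and the three bounds

$$\|(J\Theta_\varepsilon J-\Theta_\varepsilon)e_i\|_2\le C\delta,$$

$$\|(\Theta_\varepsilon-\Theta)e_i\|_2\le Cp^{-1/2}\|B'\Theta_\varepsilon e_i\|_2\le C\sqrt{(1+d_i)/p},$$

$$\|\Sigma_*\Theta e_i-e_i\|_2=\|\Sigma\hat B(\hat B'\Sigma\hat B)^{-1}\hat b_i\|_2\le Cp^{-1/2}.$$

The first uses $\|J-I\|_2\le C\delta$, and the second uses the Woodbury identity. The third uses $\|\Sigma\hat B\|_2\le Cp^{3/2}$ and $\hat B'\Sigma\hat B\succeq\hat B'BB'\hat B\succeq cp^2I$. ∎

**Lemma 5.** *Suppose $\tau<\min\{1,L\delta\}$. With probability tending to one,*

$$\frac{p\,|\mathcal H|}{T}\le Cs\tau,\qquad\text{and}\qquad \ell_i\le C\sqrt{n_i\tau}+\frac{Cn_i}{\sqrt p}\quad\text{for all }i\notin\mathcal H.$$

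*Proof.* Let $\phi_t$ be $\hat B'(r_t-m)$ standardized to have identity covariance. In terms of sample covariances on block $j$,

$$S_j=S_{\varepsilon^*}-S_{\varepsilon^*\phi}S_\phi^{-1}S_{\varepsilon^*\phi}'.$$

The vectors $\varepsilon_t^*$ and $\phi_t$ are uncorrelated linear functions of $r_t-m$. By (F1) and Lemma 4(a), for fixed $z_1,z_2$ and with probability at least $1-Cp^{-2}$,

$$|z_1'(S_j-\Sigma_*)z_2|\le C\delta\|z_1\|_2\|z_2\|_2. \tag{5}$$

Apply (F2) to $\Sigma^{-1/2}(r_t-m)$ with $\mathcal T$ the whole sphere. This gives $S_2\preceq S_{\varepsilon^*}\preceq C(p/T)\Sigma_*$ with probability tending to one. By (5), Lemma 3 and a union bound, also $\bar\theta_i'S_2\bar\theta_i\le C$ for all $i$. Therefore

$$\|S_2\bar\theta_i-e_i\|_2\le\|S_2\|_2^{1/2}(\bar\theta_i'S_2\bar\theta_i)^{1/2}+1\le C\sqrt{p/T}.$$

Now write

$$Q_i-\|a_i\|_2^2=a_i'(S_2-\Sigma_*)\bar\theta_i+(S_2\bar\theta_i-e_i)'(S_3-\Sigma_*)\bar\theta_i.$$

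Apply (5) to both terms, conditioning on block 2 for the second. Since $\|a_i\|_2\le C$, with probability tending to one,

$$\max_i\big|Q_i-\|a_i\|_2^2\big|\le C\delta\sqrt{p/T}=C\tau.$$

For large $A_1$, it follows that $\|a_i\|_2^2\ge\tau$ on $\mathcal H$ and $\|a_i\|_2^2\le C\tau$ off $\mathcal H$.

For $i\in\mathcal H$, Lemma 4 and $\delta^2=o(\tau)$ give $\tau\le C(\|\bar\Delta_i\|_2^2+n_i/p)$. Summing and using Lemma 3 yields $|\mathcal H|\tau\le C\delta^2s$. This is the first claim, because $p\delta^2/T=\tau^2$.

For $i\notin\mathcal H$ we have $\|\bar\Delta_i\|_2^2\le C(\tau+n_i/p)$. If $n_i+1\le c_1p$, this follows from Lemma 4(b) and (c). Otherwise it follows from $\|\bar\Delta_i\|_2\le C$. Since $\ell_i\le\sqrt{n_i}\,\|\bar\Delta_i\|_2$, the second claim follows. ∎

**Lemma 6.** *Treat $\tilde v$ and $\mathcal V$ as fixed, and write $\nu=A_2\delta\sqrt p$. Suppose that some fixed $z^*=\tilde v+a^*+u^*$ with $a^*\in\mathcal V$ satisfies*

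$$\|z^*-v\|_\Sigma^2+\nu\|u^*\|_1+\frac{p\dim\mathcal V}{T}\le Q,\qquad Q=o(p).$$

*Then $\|\check v-v\|_\Sigma^2=O_P(Q)$.*

*Proof.* Let $\Pi$ be the projection on $\mathcal V$ that is orthogonal in the $\Sigma$ inner product. Any $\xi=a+u$ with $a\in\mathcal V$ can be written as

$$\xi=\Pi\xi+\sum_iu_i(I-\Pi)e_i,\qquad\text{where }\ \|(I-\Pi)e_i\|_\Sigma^2\le\Sigma_{ii}\le C. \tag{6}$$

*Curvature.* Let $\mathcal T$ consist of the vectors $\Sigma^{1/2}\xi$ with $\|\xi\|_\Sigma=1$ and $\|u\|_1\le c_0/\delta$. By (6), $\mathsf w(\mathcal T)\le\sqrt{\dim\mathcal V}+Cc_0\sqrt T$, and $\dim\mathcal V=o(T)$. Apply (F2) to the rows $\Sigma^{-1/2}(r_{2t}-r_{2t-1})/\sqrt2$ from block 4, and use the scalar inequality

$$\sum_t(Y_t-\bar Y)^2\ge\tfrac12\sum_t(Y_{2t}-Y_{2t-1})^2.$$

For small $c_0$, this gives $\|\xi\|_{\hat\Sigma_4}\ge c$ throughout $\mathcal T$, with probability tending to one. By homogeneity, for all $\xi=a+u$,

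$$\|\xi\|_\Sigma\le C\|\xi\|_{\hat\Sigma_4}+C\delta\|u\|_1. \tag{7}$$

*Noise.* Let $g=(\hat\Sigma_4-\Sigma)z^*-(\hat x_4-x)$, and note that $\|z^*\|_\Sigma\le C\sqrt p$. Apply the mean-square bound in (F1) to a $\Sigma$-orthonormal basis of $\mathcal V$. Apply its tail bound to the vectors $(I-\Pi)e_i$. For large $A_2$, with probability tending to one, (6) gives for all $\xi=a+u$,

$$|g'\xi|\le\alpha_0\|\xi\|_\Sigma+\tfrac\nu2\|u\|_1,\qquad \alpha_0^2=O_P(p\dim\mathcal V/T). \tag{8}$$

*Comparison.* Consider any point $(a^*+a,\ u^*+u)$ at which (3.3) is no larger than at $(a^*,u^*)$, and put $\xi=a+u$. Since $\hat\Sigma_4z^*-\hat x_4=\Sigma(z^*-v)+g$, inequality (8) implies

$$\tfrac12\|\xi\|_{\hat\Sigma_4}^2+\tfrac\nu2\|u\|_1\le2\nu\|u^*\|_1+\alpha_1\|\xi\|_\Sigma,\qquad \alpha_1=\alpha_0+\|z^*-v\|_\Sigma.$$

Here $\alpha_1=O_P(\sqrt Q)=o_P(\sqrt p)$, so $C\alpha_1\delta\le\nu/4$ with probability tending to one. Inserting (7), we obtain

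$$\|\xi\|_{\hat\Sigma_4}^2+\nu\|u\|_1\le C(\nu\|u^*\|_1+\alpha_1^2)=O_P(Q).$$

A second use of (7) gives $\|\xi\|_\Sigma^2=O_P(Q+Q^2/p)=O_P(Q)$. These bounds hold on the whole sublevel set. That set is therefore compact, so a minimizer exists and satisfies them. ∎

### A.7 Proof of Theorem 5

We have $\min\{1,L\delta,\tau\}\ge\delta$. Hence $\psi\to0$, $\psi^2\le C\rho$ and $\delta s\le p\rho$.

Recall that $\bar\Theta_\varepsilon\hat y-v=\eta+\bar\Delta\hat y$. Clipping is 1-Lipschitz and has range $[-L,L]$. By Lemma 2, with probability tending to one,

$$|\tilde v_i-v_i|\le\min\{2L,C\ell_i\}+\eta_i^*,\qquad \eta_i^*=|\eta_i|+C|\bar\Delta_{ii}|+(|v_i|-L)_+.$$

Lemmas 2 and 3 give $\|\eta^*\|_2^2=O_P(p\rho)$. We claim that there is a decomposition

$$\tilde v-v=z_0+z_1+z_2,\qquad \operatorname{supp}(z_0)\subseteq\mathcal H,\qquad \nu\|z_1\|_1+\|z_2\|_2^2+\frac{p\dim\mathcal V}T=O_P(p\rho). \tag{9}$$

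If $\tau\ge\min\{1,L\delta\}$, then $\dim\mathcal V=K$, and we take $z_0=z_1=0$. By Lemma 3,

$$\sum_i\min\{2L,C\ell_i\}^2\le Cs\min\{L\delta,1\},$$

which proves (9).

If $\tau<\min\{1,L\delta\}$, let $z_0$ be the restriction of $\tilde v-v$ to $\mathcal H$. By Lemma 5, the remainder splits as $z_1+z_2$ with

$$|z_{1i}|\le Cn_i/\sqrt p,\qquad |z_{2i}|\le C\sqrt{n_i\tau}+\eta_i^*.$$

Then $\nu\|z_1\|_1\le C\delta s$ and $\|z_2\|_2^2\le Cs\tau+2\|\eta^*\|_2^2$. Lemma 5 also bounds $\dim\mathcal V\le K+|\mathcal H|$. So (9) holds in this case too.

By (4) and Lemma 4(a), some $\beta$ satisfies $\|z_2-\hat B\beta\|_\Sigma\le C\|z_2\|_2$. Put $a^*=-z_0-\hat B\beta$ and $u^*=-z_1$, so that $z^*-v=z_2-\hat B\beta$. These choices depend only on blocks 1–3. Lemma 6, applied conditionally on those blocks, gives $\|\check v-v\|_\Sigma^2=O_P(p\rho)$.

Let $\vartheta$ be the angle between $\check v$ and $v$ in the $\Sigma$ inner product. By (B.1), $\|v\|_\Sigma^2\ge p/M$, so $\cos\vartheta=1-O_P(\rho)$. Since $x'\check v=v'\Sigma\check v$, for $x=\iota$ we have $1+\mathcal E(\check w)=\cos^{-2}\vartheta$. For $x=m$, the Sharpe ratio of $\check v$ is $SR\cos\vartheta$. ∎

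### A.8 Lemma for Theorem 6

Let $n=\lfloor p/4\rfloor$. We hide $h$ dominant firms, each with $k$ followers, in $h$ groups of $g$ candidates.

**Lemma 7.** *Let $h\ge1$, $g\ge16$ and $1\le k\le n/2$ be integers with $hg\le n$. Let $0<\theta\le\delta$ and put $b=1+4hk/n$. Suppose that*

$$\theta^2kb\le\frac1{16},\qquad \frac{4k^2}n\big(e^{4T\theta^2}-1\big)\le\log g. \tag{10}$$

*Then there is a finite family in $\mathcal P(2hk)$, with a common value of $\iota'\Theta\iota\le p$ and with $\Sigma\succeq I/2$, that has the following property. For every estimator $\hat v$, under some member of the family, with probability at least $1/5$, at least $h/4$ coordinates satisfy*

$$|\hat v_i-(\Theta\iota)_i|\ge k\theta/4.$$

*If $k\theta\le1/8$, the family lies in $\mathcal P_0(2hk)$.*

*Proof.*

*Step 1: the family.* Set $m=0$. Give $n$ assets the loading $1$, give $n$ assets the loading $-1$, and give all others the loading $0$. Among the assets with zero loading, fix a set $F$ of $n$ potential followers and, disjoint from it, $h$ groups of $g$ candidates.

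Arrange the groups in layers of at most $\lfloor n/(2k)\rfloor$ groups each. At most $b$ layers are needed. In each group, choose one candidate as the dominant firm and assign it a $k$-subset of $F$. Within a layer, these subsets must be disjoint. We use the uniform prior on all such choices.

Starting from $\Theta_\varepsilon=I$, set the entry between each dominant firm and each of its followers to $-\theta$. Set the diagonal entry of each dominant firm to $1+k\theta^2$.

Each follower has at most $b$ links, so the off-diagonal part has spectral norm at most $\theta\sqrt{kb}\le1/4$. Hence the eigenvalues of $\Theta_\varepsilon$ lie in $[1/2,2]$. Since $B'\Theta_\varepsilon\iota=0$, we have $\Theta\iota=\Theta_\varepsilon\iota$. In particular,

$$\iota'\Theta\iota=p-2hk\theta+hk\theta^2\in[p/2,\ p].$$

If $k\theta\le1/8$, then $b\le2k$ gives $\|\Theta_\varepsilon-I\|_1\le1/4$, and the model lies in $\mathcal P_0(2hk)$.

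Within a group, $(\Theta\iota)_i$ equals $1-k\theta(1-\theta)$ for the dominant firm and $1$ for the other candidates. Guess that the dominant firm is the candidate with the smallest $\hat v_i$. A wrong guess forces an error of at least $k\theta/4$ in some coordinate of that group.

It suffices to show that any guess is correct with probability at most $0.6$ under the prior. The expected number of wrong guesses is then at least $0.4h$. This number is at most $h$, so it is at least $h/4$ with probability at least $1/5$.

*Step 2: one group.* Fix a group and condition on the choices in all other groups. Let $P_0$ be the law of the sample when all $g$ candidates of this group are isolated with unit variance. The follower set $S$ of this group is uniform among the $k$-subsets of a set of at least $n/2$ available followers. Put $a=\theta1_S\in\mathbb R^F$.

Let $W$ be the matrix whose rows are the corresponding vectors for the other groups. Under $P_0$, the followers have covariance

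$$\Sigma_F=\Big(I-\frac{W'W}{1+k\theta^2}\Big)^{-1}.$$

The matrix $W'W$ has nonnegative entries and row sums at most $\theta^2kb\le1/16$. Hence $\Sigma_F$ has nonnegative entries and row sums at most $2$. Also $0\preceq\Sigma_F-I\preceq2W'W$.

Let $P_{j,S}$ be the law of the sample when candidate $j$ is dominant with follower set $S$. By the Schur complement formula, $r_{jt}$ then has variance $1/(1-x_S)$, where

$$x_S=a'(\Sigma_F-I)a\le2\|Wa\|_2^2\le\tfrac12.$$

Let $\tilde P_{j,S}$ have the same conditional law given the returns of asset $j$, but with $r_{jt}\sim N(0,1)$. By Pinsker's inequality, the total variation distance between $P_{j,S}$ and $\tilde P_{j,S}$ is at most $\sqrt T\,x_S$.

We use Hoeffding (1963, Theorem 4): a convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement. For a fixed $k$-set $S'$, it gives $E|S\cap S'|^2\le q+q^2$ with $q=2k^2/n$. Since $hq\le kb$, the two conditions in (10) imply

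$$E\|Wa\|_2^2\le\theta^4h(q+q^2)\le\theta^2(1+q)\le C\delta^2.$$

Thus replacing $P_{j,S}$ by $\tilde P_{j,S}$ changes the probability of a correct guess by at most $C\log p/\sqrt T=o(1)$.

*Step 3: the second moment.* Write $r_{Ft}$ for the returns of the assets in $F$. Then

$$\frac{d\tilde P_{j,S}}{dP_0}=\prod_{t\le T}\exp\big\{r_{jt}\,a'r_{Ft}-\tfrac12r_{jt}^2\,a'\Sigma_Fa\big\}.$$

Let $\tilde P_j$ be the mixture of these laws over $S$. Let $S'$ be an independent copy of $S$, and put $Y=\theta^21_S'\Sigma_F1_{S'}\in[0,1/8]$. Integrating first over $r_{Ft}$ and then over $r_{jt}$,

$$E_0\Big(\frac{d\tilde P_j}{dP_0}\Big)^2=E(1-2Y)^{-T/2}\le Ee^{2TY}.$$

For fixed $S'$, the entries of $\Sigma_F1_{S'}$ lie in $[0,2]$ and sum to at most $2k$. For $z\in[0,2]$, convexity gives $e^{2T\theta^2z}\le1+\frac z2(e^{4T\theta^2}-1)$. Hoeffding's comparison and (10) then yield

$$Ee^{2TY}\le\Big\{1+\frac{2k}n\big(e^{4T\theta^2}-1\big)\Big\}^k\le\sqrt g.$$

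For any guess $\hat\jmath$, two applications of the Cauchy–Schwarz inequality give

$$\frac1g\sum_j\tilde P_j(\hat\jmath=j)\le\frac{g^{1/4}}g\sum_j\sqrt{P_0(\hat\jmath=j)}\le g^{-1/4}\le\frac12. \tag{11}$$

Adding the $o(1)$ term from Step 2 completes the proof. ∎

### A.9 Proof of Theorem 6

In each family used below, $\iota'\Theta\iota\le p$ is a known constant and $\Sigma\succeq I/2$. Apply the lower bound to the estimator $\hat v=(\iota'\Theta\iota)\hat w$. If $h/4$ of its coordinates have error at least $\beta/4$, then by (2.3),

$$\|\hat w-w_{GMV}\|_1\ge\frac{ch\beta}p,\qquad \mathcal E(\hat w)\ge\frac{ch\beta^2}p. \tag{12}$$

Each rate is a sum of two terms, and it suffices to treat them separately.

*The terms $T^{-1/2}$ and $T^{-1}$.* Take $g=16$ and $h=\lfloor n/16\rfloor$, use the same loadings, and include no edges. In each group, give one uniformly chosen candidate the precision $1-\beta$, where $\beta=T^{-1/2}$. These models lie in $\mathcal P_0(0)$. Relative to unit precision, the likelihood ratio has second moment

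$$\{1-\beta^2/(1-\beta)^2\}^{-T/2}\le4=\sqrt g.$$

So (11) and the guessing argument of Step 1 apply. Inequality (12) gives $cT^{-1/2}$ and $c/T$.

*Parts (a) and (b).* Let $k=\lfloor1/\delta\rfloor$. If $s<2k$, then $\delta s/p\le2/T$, and the previous paragraph suffices. Otherwise take

$$g=16,\qquad h=\lfloor\min\{s/(2k),\ n/16\}\rfloor,\qquad \theta=c_3\delta.$$

For small $c_3$ we have $k\theta\le1/8$ and $\theta^2kb\le2c_3^2\le1/16$. The left side of the second condition in (10) is at most $C(T/p)p^{4c_3^2}$, which tends to zero if $4c_3^2<\epsilon/(1+\epsilon)$.

Lemma 7 therefore applies with $\beta=k\theta\asymp1$ and $h/p\asymp\min\{1,\delta s/p\}$. Now (12) proves (a) and (b). Taking instead $\hat v=\hat\Theta'\iota$ shows that $\|\hat\Theta-\Theta\|_1\ge c$ with probability at least $1/5$ for every estimator $\hat\Theta$, as claimed after the theorem.

*Part (c).* Take

$$k=\lfloor\min\{T,\sqrt{p\log p}\}\rfloor,\qquad \theta=\frac{c_3}{\sqrt T},\qquad h=\Big\lfloor\min\Big\{\frac s{2k},\ \frac{pT}{k^2}\Big\}\Big\rfloor,\qquad g=\Big\lfloor\frac nh\Big\rfloor.$$

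Here $h\ge1$, because $s\ge2k$ and $pT/k^2\ge T/\log p$. Also $g\ge ck^2/T\to\infty$.

The first condition in (10) holds for small $c_3$, since

$$\theta^2kb=c_3^2\Big(\frac kT+\frac{4hk^2}{nT}\Big)\le Cc_3^2.$$

The left side of the second condition is at most $Cc_3^2k^2/p$. If $k^2\le p$, this is below $\log16$ for small $c_3$. If $k^2>p$, then $g\ge cp/T\ge cp^{\epsilon/(1+\epsilon)}$ while $k^2/p\le\log p$, so the condition again holds for small $c_3$.

Lemma 7 and (12), with $\beta=k\theta$, give

$$\mathcal E(\hat w)\ge\frac{chk^2}{pT}\ge c\min\Big\{1,\ \frac sp\cdot\frac kT\Big\}.$$

Since $k/T\asymp\min\{1,\tau\}$, part (c) follows. ∎

### A.10 Proof of Corollary 1

The models in $\mathcal P(s)$ satisfy (A.2) and (A.3) with $\gamma_1=\gamma_2=2$, and they satisfy (C.1). Sufficiency in (a) follows from Theorem 3, and in (b) from Theorem 5 with $L=\infty$.

Necessity in all three parts follows from Theorem 6 along a subsequence. For (b), failure of the condition implies $s\ge cp$ along a subsequence, so Theorem 6(c) applies.

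It remains to prove sufficiency in (c). Recall that $v=\Theta_\varepsilon y$ with $\|y\|_\infty\le C$. For an integer $q$, put

$$v^{(q)}=M^{-1}\sum_{j=0}^{q-1}(I-\Sigma_\varepsilon/M)^jy.$$

The bound $\|\Sigma_\varepsilon\|_1\le c_2$ gives $\|v^{(q)}\|_\infty\le C_q$ for a constant $C_q$. Also $v-v^{(q)}=(I-\Sigma_\varepsilon/M)^qv$. Hence, for $L\ge C_q$,

$$t_L\le p^{-1}\|v-v^{(q)}\|_2^2\le C(1-M^{-2})^{2q}.$$

Thus $t_L\to0$ uniformly over the class as $L\to\infty$. If $\delta s/p\to0$, choose $L\to\infty$ slowly enough that $L\delta s/p\to0$, and apply Theorem 5. ∎
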